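# Most Favorable Bounds for the Multivariate Behrens–Fisher Distribution with Arbitrary Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hsu showed that the absolute value of the univariate Behrens–Fisher statistic is stochastically at least as large as that of a Student variable with the pooled degrees of freedom. The multivariate versions of this bound, due to Eaton and Olshen and to Qiu and Zhang, assume proportional covariance matrices. In this article we remove that assumption. For samples of sizes $m$ and $n$, in any dimension $p<\min\{m,n\}$ and with arbitrary covariances, the statistic is stochastically at least as large as Hotelling's $T^2$ with $m+n-1$ degrees of freedom. The pooled value $m+n-2$ fails near the origin for every $p\ge2$ and all sample sizes. When both samples exceed a fixed multiple of the dimension, the pooled bound does hold above an explicit threshold, and it is attained.

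**Keywords:** Behrens–Fisher problem; Hotelling's distribution; Mixed volume; Stochastic bound; Type I error.

## 1 Introduction

The Behrens–Fisher problem asks for a test of the equality of two normal means when the variances are unknown and possibly different. The null distribution of the usual statistic depends on the variance ratio. For samples of sizes $m$ and $n$, Hsu (1938) and Mickey and Brown (1966) placed it between the Student distributions with $\min\{m,n\}-1$ and $m+n-2$ degrees of freedom. The first is the least favorable distribution and yields a conservative test; see Wang and Liu (2026) for a recent use. The second is the most favorable distribution, and it determines how conservative such a test can be.

In the multivariate problem, most procedures rest on approximations, for example those of James (1954), Yao (1965), Johansen (1980), and Krishnamoorthy and Yu (2004). Nel et al. (1990) studied the exact distribution. Bounds of Hsu's type were proved by Eaton and Olshen (1972) in dimension two, and were extended to every dimension in Theorem 2 of Qiu and Zhang (2017). Both articles assume proportional covariance matrices, and the latter leaves general covariances as an open problem.

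In this article we solve that problem for the most favorable bound. The bound is false as it stands, but one additional degree of freedom makes it true for all covariances, all sample sizes and all values of the argument. We also show that, for moderately large samples, the original bound holds unchanged in the upper tail. The least favorable bound is a separate question and is not treated here.

Section 2 describes the problem and the existing bounds. Section 3 contains four lemmas and the two main theorems. Section 4 gives numerical examples, and Section 5 concludes. The lemmas are proved in the appendix.

## 2 Multivariate Behrens–Fisher Problem

Consider independent samples of sizes $m$ and $n$ from $N(\mu_1,\Sigma_1)$ and $N(\mu_2,\Sigma_2)$, where $\Sigma_1,\Sigma_2$ are positive definite $p\times p$ matrices and $2\le p<\min\{m,n\}$. With sample means $\bar X,\bar Y$ and unbiased sample covariances $S_1,S_2$, the statistic is
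$$T^2=(\bar X-\bar Y)^{\mathrm T}(m^{-1}S_1+n^{-1}S_2)^{-1}(\bar X-\bar Y).$$
All probabilities are computed under $H_0:\mu_1=\mu_2$. We write
$$\nu_1=m-1,\quad \nu_2=n-1,\quad N=\nu_1+\nu_2,\quad \nu=\min\{\nu_1,\nu_2\},\quad w=\nu_1/N,\quad \sigma^2=\nu_1\nu_2/N.$$
Hotelling's distribution with $r$ degrees of freedom has distribution function
$$H_r(t)=F_{p,r-p+1}\Big(\frac{r-p+1}{pr}\,t\Big),$$
where $F_{a,b}$ is the $F$ distribution function. Theorem 2 of Qiu and Zhang (2017) states that, if $\Sigma_2=k\Sigma_1$, then
$$H_\nu(t)\le \mathrm{pr}(T^2\le t)\le H_N(t).\tag{1}$$
Our subject is the right-hand inequality, which we call the pooled bound.

We do not use (1), and we prove its right half again. The reason is that the concavity asserted in Lemma 2 of that article fails for $p\ge3$. With $M_1=2I_p$ and $M_2=I_p$, the function there is $\lambda\mapsto\mathrm{pr}\{\chi^2_p\le(1+\lambda)t\}$, which is strictly convex on $[0,1]$ when $2t<p-2$.

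By linear invariance we may assume that $\Sigma_1/m=\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_p)$ and $\Sigma_2/n=I_p-\Lambda$, with $0<\lambda_j<1$. Put $A=\Lambda/\nu_1$ and $B=(I_p-\Lambda)/\nu_2$. Then $T^2\overset d=Z^{\mathrm T}S^{-1}Z$, where $Z\sim N(0,I_p)$ is independent of $S=GG^{\mathrm T}$. The $p\times N$ matrix $G$ has independent columns, $\nu_1$ of them $N(0,A)$ and $\nu_2$ of them $N(0,B)$. Define
$$V(A,B)=E\det(S)^{1/2},\qquad J(y)=E\{\det(S)^{1/2}e^{-y^{\mathrm T}Sy/2}\}.$$
We use the first definition for any positive definite $A$ and $B$.

The vector $S^{-1/2}Z$ has density $(2\pi)^{-p/2}J$. Hence the densities of $T^2$ and of $H_r$ are
$$f(t)=c_pt^{p/2-1}E_\theta J(t^{1/2}\theta),\qquad f_r(t)=c_pt^{p/2-1}v_r(1+t/r)^{-(r+1)/2}.\tag{2}$$
Here $\theta$ is uniform on the unit sphere, $c_p=2^{-p/2}/\Gamma(p/2)$, and
$$v_r=r^{-p/2}\kappa_r\kappa_{r-1}\cdots\kappa_{r-p+1},\qquad \kappa_r=E\chi_r.$$
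If $\Lambda=wI_p$, then $A=B$ and $T^2$ has exactly the distribution $H_N$.

## 3 Main Results

We begin with four lemmas. The first reduces the comparison of two distributions to a comparison of their densities at the origin.

**Lemma 1.** For each unit vector $\theta$, the function $t\mapsto J(t^{1/2}\theta)$ is a positive mixture of the functions $(1+ut)^{-(N+2)/2}$, $u\ge0$. If the covariances are proportional, this also holds with the exponent $-(N+1)/2$.

The next two lemmas bound $J(0)=V(A,B)$ from above and from below.

**Lemma 2.** If $\nu_1A+\nu_2B=I_p$, then $V(A,B)\le v_{N+1}$. If $A$ and $B$ are also proportional, then $V(A,B)\le v_N$.

**Lemma 3.** Let $A,B$ be positive definite, $\Omega=\nu_1A+\nu_2B$, and $D=\nu_1\mathrm{tr}(\Omega^{-1}A)-pw$.

a) If $D=0$ and $A\ne B$, then $V(A,B)>v_N\det(\Omega)^{1/2}$.

b) If $p<\nu$, then $V(A,B)\ge v_N\det(\Omega)^{1/2}\exp[-D^2/\{4\sigma^2(1-p/\nu)\}]$.

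The last lemma turns Lemma 3 into a lower bound for $f$. Let $\bar\lambda$ be the average of the $\lambda_j$, and put
$$q=p+2,\qquad d=\bar\lambda-w,\qquad s=\Big\{\frac2{pq}\sum_j(\lambda_j-\bar\lambda)^2\Big\}^{1/2}.$$

**Lemma 4.** Assume $p<\nu$. For $t>0$ let $x=t/(t+\nu)$, $t_*=\nu x$, and
$$L=4\sigma^2\log\frac{f(t)}{f_N(t)},\qquad \Delta=\frac{\{(p+x)|d|+x(pq/2)^{1/2}s\}^2}{1-p/\nu}.$$

a) $L\ge(t_*^2-2t)d^2+(t_*^2-qt)s^2-\Delta$.

b) If $t_*\ge q+px$, then $L\ge t_*(t_*-2)d^2+t_*(t_*-q-px)s^2-\Delta$.

Our first main result places no restriction on the covariances.

**Theorem 1.** Let $2\le p<\min\{m,n\}$.

a) For all positive definite $\Sigma_1,\Sigma_2$ and all $t>0$,
$$\mathrm{pr}(T^2\le t)\le H_{m+n-1}(t)=F_{p,m+n-p}\Big(\frac{m+n-p}{p(m+n-1)}\,t\Big).\tag{3}$$

b) If the covariances are proportional, $H_{m+n-1}$ can be replaced by $H_{m+n-2}$.

c) In general it cannot. If $\bar\lambda=w$ and the $\lambda_j$ are not all equal, then $\mathrm{pr}(T^2\le t)>H_{m+n-2}(t)$ for all sufficiently small $t>0$.

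*Proof.* Take $r=N+1$ for a) and $r=N$ for b), and let $z=t/(r+t)\in[0,1)$. For $u\ge0$,
$$\Big(\frac{1+ut}{1+t/r}\Big)^{-(r+1)/2}=(1-z+ruz)^{-(r+1)/2},$$
which is convex in $z$. By (2) and Lemma 1, the ratio $f/f_r$ is therefore convex in $z$. Its value at $z=0$ is $V(A,B)/v_r$, which is at most one by Lemma 2.

It follows that the set where $f\le f_r$ is an interval starting at the origin. Thus $\mathrm{pr}(T^2\le t)-H_r(t)$ is first nonincreasing and then nondecreasing. It vanishes at $0$ and at $\infty$, so it is never positive.

In case c), Lemma 3 a) gives $\lim_{t\downarrow0}f(t)/f_N(t)=V(A,B)/v_N>1$. ∎

Covariances as in c) exist for every $p\ge2$ and all $m,n$. The second main result shows that, except for small samples, the failure does not reach the upper tail.

**Theorem 2.** Let $\Sigma_1,\Sigma_2$ range over all positive definite matrices.

a) Suppose that $2\nu>5(p+2)$, and let $t_0=2\nu(p+2)/\{2\nu-5(p+2)\}$. For all $t\ge t_0$ we have $f(t)\ge f_N(t)$, and
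$$\max_{\Sigma_1,\Sigma_2}\mathrm{pr}(T^2\le t)=F_{p,m+n-p-1}\Big(\frac{m+n-p-1}{p(m+n-2)}\,t\Big).\tag{4}$$

b) For each $\delta>0$ there is a $\nu_0=\nu_0(p,\delta)$ such that (4) holds for all $t\ge\delta$ whenever $\nu\ge\nu_0$.

*Proof.* The right side of (4) is $H_N(t)$, and it is attained at $\Lambda=wI_p$. Only the upper bound needs proof.

a) Put $\epsilon=q/\nu<2/5$. Since $1/t_*=1/t+1/\nu$, the condition $t\ge t_0$ says that $q/t_*\le1-3\epsilon/2$. Consequently
$$t_*(t_*-2)\ge t_*^2p/q,\qquad t_*-q-px=t_*(1-q/t_*-p/\nu)\ge t_*\epsilon/2.$$
Lemma 4 b) then gives $L\ge Q-\Delta$, where $Q=t_*^2(pd^2/q+\epsilon s^2/2)$.

We have $x/t_*=1/\nu$, $(p+x)^2\le pq+x^2$ and $pq\ge8$. By the Cauchy–Schwarz inequality,
$$(1-p/\nu)\Delta\le Q\Big\{\frac{(p+x)^2q}{pt_*^2}+\frac{x^2pq}{\epsilon t_*^2}\Big\}\le Q\Big\{\Big(1-\frac{3\epsilon}2\Big)^2+\frac{\epsilon^2}8+\epsilon\Big\}.$$
The last factor equals $1-2\epsilon+19\epsilon^2/8$, which is at most $1-\epsilon\le1-p/\nu$. Hence $L\ge0$. Integrating $f\ge f_N$ over $[t,\infty)$ gives (4).

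b) For large $\nu$ we have $t_0\le2q$, so it suffices to consider $\delta\le t\le2q$. Put $P_1(u)=u^2-2u-p^2$ and $P_2(u)=u^2-qu$. If $g$ is the $\chi^2_p$ density, differentiation shows that
$$\int_t^\infty P_1g=2t(t+p)g(t),\qquad\int_t^\infty P_2g=2t^2g(t).$$
So there are $t_1>2q$ and $c>0$, depending only on $p$ and $\delta$, such that $\int_t^{t_1}P_ig\ge c$ for $i=1,2$ and $\delta\le t\le2q$.

For $0<u\le t_1$, Lemma 4 a) gives
$$L(u)\ge P_1(u)d^2+P_2(u)s^2-C(d^2+s^2)/\nu$$
with $C=C(p,t_1)$. Now $f-f_N\ge f_NL/(4\sigma^2)$, and $f_N\to g$ in $L^1$. Therefore $\int_t^{t_1}(f-f_N)\ge0$ for all large $\nu$, uniformly in $\Lambda$ and $t$. On $[t_1,\infty)$ we have $f\ge f_N$ by a). ∎

The polynomials $P_1$ and $P_2$ correspond to the first-order terms in the expansion of James (1954). What is needed here, and what Lemma 4 supplies, is an error that vanishes with $d^2+s^2$.

## 4 Numerical Examples

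Let $p=2$, so that $1-H_r(t)=(1+t/r)^{-(r-1)/2}$ and $v_r=(r-1)/r$. All the values below come from closed formulas.

First take $m=n=3$ and let $\Lambda\to\mathrm{diag}(1,0)$. Then $V(A,B)\to\kappa_2^2/2=\pi/4\approx0.785$. This lies between $v_4=0.75$ and $v_5=0.8$, so the pooled bound fails and most of the extra degree of freedom is used.

Next consider the F-Bound test of Qiu and Zhang (2017), which at level $0.05$ rejects when $H_\nu(T^2)>0.95$.

- For $m=n=10$ the critical value is $10.03$. By Theorem 1, the Type I error is at least $0.0220$ for all covariances. At $\Lambda=wI_2$ it equals $0.0232$.
- For $m=n=100$ the critical value is $6.24$, which exceeds $t_0=4.45$. By Theorem 2, the smallest Type I error over all covariances is $1-H_{198}(6.24)=0.0470$.

## 5 Discussion and Conclusion

We have extended the most favorable half of Hsu's bounds to the multivariate Behrens–Fisher problem with arbitrary covariances. The price is one degree of freedom, and Theorem 1 c) shows that it cannot be avoided. As a consequence, every test that rejects when $T^2>c$ has Type I error at least $1-H_{m+n-1}(c)$. In the range of Theorem 2, its smallest Type I error is exactly $1-H_{m+n-2}(c)$.

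We do not claim that $t_0$ or the sample size condition in Theorem 2 a) is optimal. The exact range of validity of the pooled bound remains open. So does the extension to more than two samples, since Lemma 1 uses the fact that there are only two covariance matrices.

## A Appendix

We use two facts from convex geometry. Let $G$ be a $k\times N$ matrix with independent $N(0,R_j)$ rows, where $k\le N$ and each $R_j$ is positive definite. By Theorem 1.1 of Kabluchko and Zaporozhets (2012), $E\det(GG^{\mathrm T})^{1/2}$ is a constant, depending only on $k$ and $N$, times a mixed volume. The bodies are $N-k$ unit balls and the $k$ ellipsoids with support functions $h_j(\xi)=(\xi^{\mathrm T}R_j\xi)^{1/2}$.

The mixed volume of smooth bodies with support functions $h_1,\dots,h_N$ is symmetric in the bodies and equals
$$\frac1N\int_{|\xi|=1}h_1\,\mathrm D(\nabla^2h_2,\dots,\nabla^2h_N)\,d\xi.\tag{5}$$
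Here $\mathrm D$ is the mixed discriminant of the Hessians restricted to $\xi^\perp$ (Schneider, 2014, Sections 2.5 and 5.3).

Wherever (5) is used, $c$ denotes the squared length of the first $\nu_1$ coordinates of $\xi$. For uniform $\xi$ it has the $\mathrm{Beta}(\nu_1/2,\nu_2/2)$ distribution.

### A.1 Proof of Lemma 1

Rotate so that $\theta$ is the first coordinate vector. Let $\omega_1,\omega_2$ be the two blocks of the first row of $G$, and put $r_i=|\omega_i|$. Regression on this row writes block $i$ of the remaining rows as $b_i\omega_i^{\mathrm T}+G_i'$. Here $b_i$ is a constant vector, and $G_i'$ has independent, identically distributed centered normal columns and is independent of the first row.

Rotate the columns within each block so that $\omega_i$ has a single nonzero entry. Then rotate the two columns containing these entries so that only one nonzero entry is left in the first row. This gives
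$$\det S=(r_1^2+r_2^2)\det(\tilde S+\zeta\zeta^{\mathrm T}),\qquad \zeta=\frac{r_1r_2(b_1-b_2)+r_2\varepsilon_1-r_1\varepsilon_2}{(r_1^2+r_2^2)^{1/2}}.$$
The centered normal vectors $\varepsilon_1,\varepsilon_2$, the matrix $\tilde S$ and the pair $(r_1,r_2)$ are independent. The matrix $\tilde S$ is formed from the other $N-2\ge p-1$ columns, so it is almost surely positive definite.

The variable $R^2=r_1^2/A_{11}+r_2^2/B_{11}$ is $\chi^2_N$ and is independent of $r_1/r_2$. Given this ratio, $S_{11}=uR^2$ for a constant $u>0$. Also $\zeta$ is $R$ times a constant vector plus a centered normal vector independent of $R$.

With independent standard normal $g_0\in\mathbb R$ and $g\in\mathbb R^{p-1}$, we have
$$\det(\tilde S+\zeta\zeta^{\mathrm T})^{1/2}=(\pi/2)^{1/2}\det(\tilde S)^{1/2}E_{g_0,g}|g_0+g^{\mathrm T}\tilde S^{-1/2}\zeta|.$$
Given $r_1/r_2$, $\tilde S$ and $g$, the variable inside the absolute value is $\alpha R+\beta g_1$. Here $\alpha$ and $\beta\ge1$ are constants, and $g_1$ is standard normal and independent of $R$. Hence $J(t^{1/2}\theta)$ is a positive mixture of the integrals
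$$\int_0^\infty x^{N/2}k(x)e^{-(1+ut)x/2}dx,\qquad k(x)=E|\alpha+\beta g_1x^{-1/2}|.$$

The function $-k'(x)=(2\pi)^{-1/2}\beta x^{-3/2}\exp\{-\alpha^2x/(2\beta^2)\}$ is completely monotone, and $k>0$. By Bernstein's theorem, $k$ is a positive mixture of the functions $e^{-yx/2}$, $y\ge0$. Each of them contributes a multiple of $(1+y+ut)^{-(N+2)/2}$, which proves the first claim.

With proportional covariances, $b_1=b_2$ and so $\alpha=0$. The integral is then a multiple of $(1+ut)^{-(N+1)/2}$. ∎

### A.2 An inequality for one Gaussian vector

Let $\varphi(x)=\log(1+x)-x/(1+x)$, so that $\varphi'(x)=x/(1+x)^2$.

**Lemma 5.** Let $g$ be a standard normal vector, and let $M$ be positive semidefinite with $\|M\|\le3/5$. Then
$$\{E(g^{\mathrm T}Mg)^{1/2}\}^2\le\exp\{-1+\varphi(\|M\|)/2\}\det(I+M).$$

*Proof.* For $c\ge0$ and $x_i\in[0,3/5]$, put $Q=c+\sum x_ig_i^2$ and
$$\Psi(c,x)=1+2\log EQ^{1/2}-c-\sum\log(1+x_i)-\varphi(\max x_i)/2.$$
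It suffices to show that $\Psi\le0$. Suppose not. Since $\Psi\to-\infty$ as $c\to\infty$, it attains a positive maximum. At that point $x\ne0$, because $\Psi(c,0)=1+\log c-c\le0$.

Put $u_i=x_i/(1+x_i)$ and $\mu=\max u_i\in(0,3/8]$. Neither increasing $c$ nor shrinking $(c,x)$ by a common factor can increase $\Psi$. These two conditions give
$$EQ^{-1/2}\le EQ^{1/2},\qquad e:=1-c-\sum u_i\ge\mu^2/2.\tag{6}$$
We show that in fact $e<\mu^2/2$.

Let $y>0$ be a random variable with density proportional to
$$y^{-1/2}Ee^{-yQ/2}=y^{-1/2}e^{-cy/2}\prod(1+yx_i)^{-1/2}.$$
This is integrable by (6); in particular, either $c>0$ or at least two $x_i$ are positive. Let $\rho$ be the measure on $[0,\mu]$ with mass $c$ at $0$ and mass $u_i$ at each $u_i$. Define
$$K(y)=c+\sum\frac{x_i}{1+yx_i}=\int\frac{\rho(du)}{1+(y-1)u},\qquad\phi_u(y)=\frac{y-1}{1+(y-1)u}.$$
We have $EK=EQ^{1/2}/EQ^{-1/2}\ge1$. Integration by parts gives
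$$E(\phi\,yK)=E(\phi+2y\phi')\tag{7}$$
for $\phi=1$, for $\phi=\phi_u$ with $u>0$, and for $\phi=yK$. The first choice gives $E(yK)=1$. The last gives $E(yK-1)^2\le2$, since $K'\le0$.

Let $\gamma(u)=E\phi_u$, which is continuous and decreasing in $u$. The identities $yK-K(1)=\int(1-u)\phi_u\,d\rho$ and $(y-1)K=\int\phi_u\,d\rho$ yield
$$\int(1-u)\gamma\,d\rho=e>0,\qquad\int\gamma\,d\rho\le0.$$
Thus $\gamma$ takes both signs, and it has a zero $z\in(0,\mu)$.

Since $\phi_u-\phi_z=(z-u)\phi_u\phi_z$, the positive measure $\omega(du)=E(\phi_u\phi_z)\rho(du)$ satisfies
$$e=\int(1-u)(z-u)\,d\omega,\qquad\int(u-z)\,d\omega\ge0.$$
Put $k=z(\mu-z)/(1-z)$. On $[0,\mu]$ we have
$$(1-u)(z-u)\le k(1-u)-\frac{1-\mu}{1-z}(u-z),$$
because the left side is convex and equality holds at both ends. Hence $e\le kW$, where
$$W=\int(1-u)\,d\omega=E\{\phi_z(yK-1)\}.$$

Now $y\phi_z'=\{1+(1-z)\phi_z\}(1-z\phi_z)$, so (7) gives $W=2-2z(1-z)E\phi_z^2$. The Cauchy–Schwarz inequality gives $W^2\le2E\phi_z^2$. Together these imply
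$$W+z(1-z)W^2\le2.$$

If $z\le1/5$, then $(1-z)^3>1/2$, which forces $W<2(1-z)$. In this case $e<2z(\mu-z)\le\mu^2/2$.

If $1/5<z<3/8$, the same inequality forces $W<8/5$. Maximizing $k$ over $z$ gives $k\le\mu^2/\{1+(1-\mu)^{1/2}\}^2$, and this is less than $5\mu^2/16$ since $\mu\le3/8$. Again $e<\mu^2/2$, contradicting (6). ∎

### A.3 Proof of Lemma 2

We may take $A$ and $B$ diagonal, as in Section 2. The rows $g_j$ of $G$ are then independent, with covariances $R_j=\mathrm{diag}(a_jI_{\nu_1},b_jI_{\nu_2})$, where $a_j=\lambda_j/\nu_1$ and $b_j=(1-\lambda_j)/\nu_2$. Write $V=V(A,B)$.

*Proportional covariances.* All the $R_j$ equal one matrix $R$ of trace one. The polar decomposition of a standard normal matrix gives $V=N^{p/2}v_NE\det(ORO^{\mathrm T})^{1/2}$, where $O$ is uniform among the $p\times N$ matrices with orthonormal rows. By the Cauchy–Binet formula, $E\det(ORO^{\mathrm T})$ is the average of the $p\times p$ principal minors of $R$. By Maclaurin's inequality this is at most $N^{-p}$. Jensen's inequality now gives $V\le v_N$.

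*The case $p=2$.* The matrix $NR_j$ corresponds to the support function with $h_j^2=1+e_j(c-w)$, where $e_j=N(a_j-b_j)$. Put $H=h_1h_2$ and $k=-e_1e_2$.

When all other bodies are balls, integration by parts on the sphere turns (5) into a multiple of $E\{h_1h_2-\nabla h_1\cdot\nabla h_2/(N-1)\}$, with spherical gradients. Since $|\nabla c|^2=4c(1-c)$, we obtain
$$\frac V{v_N}=I_1+\frac{I_2}{N-1},\qquad I_1=EH,\qquad I_2=E\frac{kc(1-c)}H.$$
If $k\le0$, this is at most $E(h_1^2+h_2^2)/2=1$, and $v_N<v_{N+1}$.

Suppose that $k>0$, say $e_1>0>e_2$. Then $h_1^2\ge e_1c$ and $h_2^2\ge|e_2|(1-c)$, so $I_2\le I_1$. We claim that
$$H(c)+\frac k2(c-w)\int_w^c\frac{du}{H(u)}\le1+H'(w)(c-w).\tag{8}$$
Since $H^2$ is quadratic, we can write $H=r\cos\alpha$ and $k^{1/2}(c-c_*)=r\sin\alpha$ with constants $r,c_*$ and $|\alpha|<\pi/2$. Let $\alpha_0$ correspond to $c=w$, and put $4\delta=\alpha-\alpha_0$. Then (8) becomes
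$$4\delta\sin2\delta\,\cos\alpha_0\cos(\alpha_0+2\delta)\le2\sin^22\delta.$$
This follows from $\cos\alpha_0\cos(\alpha_0+2\delta)\le\cos^2\delta$ and $|\delta|\le|\tan\delta|$.

Take expectations in (8), using the beta identity $E\{c(1-c)\phi'(c)\}=(N/2)E\{(c-w)\phi(c)\}$. The result is $I_1+I_2/N\le1$. Hence $I_2\le N/(N+1)$, and
$$\frac V{v_N}\le1+\frac{I_2}{N(N-1)}\le\frac{N^2}{N^2-1}=\frac{v_{N+1}}{v_N}.$$

*The case $p\ge3$.* We remove one row at a time while tracking a determinant, in the spirit of the capacity method of Gurvits (2009). Let $\tau=(N+1)/(N+1-p)$. Since $N\ge2p$, we have $\tau<2$ and $\tau/p\le7/12$.

Put $\Omega_j=I_N+\tau(R_1+\dots+R_j)$. Let $\mathrm{vol}_j$ denote the volume of a parallelepiped for the inner product given by $\Omega_j^{-1}$. The matrix $\tilde R_j=\tau\Omega_{j-1}^{-1/2}R_j\Omega_{j-1}^{-1/2}$ has norm at most $7/12$.

Condition on $g_{j+1},\dots,g_p$, and let $P$ project onto the orthogonal complement of their images under $\Omega_{j-1}^{-1/2}$. Then
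$$\mathrm{vol}_{j-1}(g_j,\dots,g_p)=|P\Omega_{j-1}^{-1/2}g_j|\,\mathrm{vol}_{j-1}(g_{j+1},\dots,g_p).$$
Jacobi's identity for complementary minors, applied to $I+\tilde R_j$, gives
$$\det(I+P\tilde R_jP)=\frac{\det\Omega_j}{\det\Omega_{j-1}}\cdot\frac{\mathrm{vol}_j(g_{j+1},\dots,g_p)^2}{\mathrm{vol}_{j-1}(g_{j+1},\dots,g_p)^2}.$$
Apply Lemma 5 with $M=P\tilde R_jP$ for $j=1,\dots,p$ in turn. This yields
$$2\log V\le-p-p\log\tau+\log\det\Omega_p+\frac12\sum_j\varphi(\|\tilde R_j\|).\tag{9}$$

Let $x_{1j}=\tau(a_1+\dots+a_j)$, $x_{2j}=\tau(b_1+\dots+b_j)$ and $X_i=x_{ip}$. Then $X_i<2$ and $\nu_1X_1+\nu_2X_2=\tau p$. The last sum in (9) is at most $\Phi_1+\Phi_2$, where
$$\Phi_i=\sum_j\varphi\Big(\frac{x_{ij}-x_{i,j-1}}{1+x_{i,j-1}}\Big).$$
For $0\le x\le X$,
$$\varphi(x)+\varphi\Big(\frac{X-x}{1+x}\Big)=\varphi(X)-\frac{x(X-x)}{(1+x)(1+X)}.\tag{10}$$
Thus merging consecutive increments can only increase $\Phi_i$. In particular, $\Phi_1\le\varphi(X_1)$.

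Label the samples so that $\sum(1-\lambda_j)\ge p/2\ge3/2$. No increment of $x_{2j}$ then exceeds $2X_2/3$. So some set of increments has its sum in $[X_2/3,2X_2/3]$. Passing to the complement if necessary, we may assume that the sum $x$ lies in $[X_2/3,X_2/2]$. We order the rows so that this set comes first.

Differentiation shows that $\log(1+X)\le X(6+X)/(6+4X)$, so
$$\varphi(X)\le\frac{X^2(3+X)}{(6+4X)(1+X)}.$$
For $X=X_2$, the term subtracted in (10) is therefore at least
$$\frac{2X^2}{9(1+X/2)(1+X)}\ge\frac{8(3+2X)}{9(2+X)(3+X)}\,\varphi(X)\ge\frac{14}{45}\varphi(X).$$
The last step holds because the coefficient decreases in $X$ and $X<2$. Hence $\Phi_2\le(31/45)\varphi(X_2)$.

For any $c_i>0$, a comparison of derivatives in $X_i$ gives
$$\nu_i\log(1+X_i)+\frac{c_i\nu_i}{\nu_i+c_i}\varphi(X_i)\le(\nu_i+c_i)\log\Big(1+\frac{\nu_iX_i}{\nu_i+c_i}\Big).$$
Take $c_1=3/5$ and $c_2=2/5$. Since $\nu_i\ge3$, the coefficients of $\varphi(X_1)$ and $\varphi(X_2)$ are at least $1/2$ and $6/17>31/90$, respectively. Also $\log\det\Omega_p=\sum\nu_i\log(1+X_i)$ and $c_1+c_2=1$. By (9) and the concavity of the logarithm,
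$$2\log V\le-p-p\log\tau+(N+1)\log\Big(1+\frac{\tau p}{N+1}\Big)=\int_0^p\log\Big(1-\frac u{N+1}\Big)du.$$
By concavity again, the integral is at most $\sum_{i=0}^{p-1}\log\{(N+1/2-i)/(N+1)\}$. This is at most $2\log v_{N+1}$, by the inequality $\kappa_r^2\ge r-1/2$ (Watson, 1959). ∎

### A.4 Proof of Lemma 3

For $\lambda\in[0,1]^N$, let $U(\lambda)$ be the expected absolute determinant of an $N\times N$ matrix with independent centered normal entries. In row $j$, the variance is $\lambda_j$ in the first $\nu_1$ columns and $1-\lambda_j$ in the others. We first prove the following statement.

**Claim.** On the set $\sum\lambda_j=\nu_1$, the unique minimizer of $U$ is $(w,\dots,w)$.

This is an analog of the van der Waerden inequality of Egorychev (1981) and Falikman (1981), and we follow Egorychev in using Alexandrov's theorem. Related estimates for mixed volumes are due to Barvinok (1997) and Gurvits (2009). A computation like (12) appears in Gusakova et al. (2022).

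We use induction on $N$ for all $\nu_1,\nu_2\ge0$. The claim is trivial if $\nu_1\nu_2=0$. The value at the constant point is
$$U_0(\nu_1,\nu_2)=\nu_1^{\nu_1/2}\nu_2^{\nu_2/2}N^{-N/2}\kappa_1\cdots\kappa_N.$$

Suppose that some $\lambda_j=1$. Rotate the first block so that row $j$ has one nonzero entry, and expand the determinant. The induction hypothesis gives
$$\frac{U(\lambda)}{U_0(\nu_1,\nu_2)}\ge\frac{\kappa_{\nu_1}U_0(\nu_1-1,\nu_2)}{U_0(\nu_1,\nu_2)}=\frac{g(\nu_1)}{g(N)},\qquad g(r)=\kappa_r(r-1)^{(r-1)/2}r^{-r/2}.$$
This ratio exceeds one. Indeed, for $r>1$ the integral formula for the digamma function gives
$$2(\log g)'(r)=\int_0^\infty e^{-ru}\{1+\tanh(u/2)-(e^u-1)/u\}\,du<0.$$
The case $\lambda_j=0$ is symmetric. So every minimizer lies in $(0,1)^N$.

Multiplying the first $\nu_1$ columns by $x^{1/2}$ and renormalizing the rows gives
$$U(\lambda)=x^{-\nu_1/2}\prod_j(1-\lambda_j+\lambda_jx)^{1/2}\,U(\lambda^x),\qquad\lambda_j^x=\frac{\lambda_jx}{1-\lambda_j+\lambda_jx}.\tag{11}$$
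Differentiating at $x=1$ shows that $\sum\lambda_j(1-\lambda_j)\partial_jU=0$ when $\sum\lambda_j=\nu_1$. At a minimizer the $\partial_jU$ are all equal, so they all vanish.

We compute these derivatives from (5), with $h_j^2=\lambda_jc+(1-\lambda_j)(1-c)$. The restricted Hessians have common eigenvectors. Their eigenvalues are $\lambda_j/h_j$, $(1-\lambda_j)/h_j$ and $\lambda_j(1-\lambda_j)/h_j^3$, with multiplicities $\nu_1-1$, $\nu_2-1$ and $1$. The mixed discriminant is thus a multiple of a permanent. Since $\partial h_j/\partial\lambda_j=(2c-1)/(2h_j)$, we get
$$\partial_jU=C\sum_{l\ne j}q_{jl}\lambda_l(1-\lambda_l)\gamma(\lambda_l),\qquad\gamma(u)=E\frac{2c-1}{\{uc+(1-u)(1-c)\}\prod_kh_k}.\tag{12}$$
Here $C>0$, and $q_{jl}$ is the coefficient of $x^{\nu_1-1}$ in $\prod_{k\ne j,l}(\lambda_kx+1-\lambda_k)$. Put $q_{jj}=0$.

Alexandrov's theorem states that, for vectors $z_1,\dots,z_{N-2}\in\mathbb R^N$ with positive entries, the form $(y,y')\mapsto\mathrm{per}(z_1,\dots,z_{N-2},y,y')$ is nondegenerate with exactly one positive eigenvalue (Alexandrov, 1938; van Lint, 1981). Take $\nu_1-1$ copies of $\lambda$ and $\nu_2-1$ copies of $1-\lambda$. The matrix of the form is then a positive multiple of $(q_{jl})$.

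Hence $\gamma(\lambda_l)=0$ for every $l$. Since $\gamma$ is strictly decreasing, the $\lambda_l$ are all equal. This proves the claim.

We now prove the lemma. A linear transformation reduces it to $\Omega=I_p$ and $\nu_1A=\Lambda$. Appending $N-p$ standard normal rows to $G$ multiplies the expected volume by $\kappa_1\cdots\kappa_{N-p}$. After rescaling rows and columns,
$$V(A,B)/v_N=U(\lambda_1,\dots,\lambda_p,w,\dots,w)/U_0(\nu_1,\nu_2).$$
Part a) follows from the claim.

For b), choose $x$ in (11) so that the transformed parameters sum to $\nu_1$. Put $p_1=\sum_{j\le p}\lambda_j=pw+D$ and $w_*=(\nu_1-p_1)/(N-p)$. The claim and two applications of the weighted arithmetic–geometric mean inequality give
$$V(A,B)^2/v_N^2\ge x^{p_1-\nu_1}(1-w+wx)^{N-p}\ge e^{-K(D)},$$
where
$$K(D)=(N-p)\Big\{w_*\log\frac{w_*}w+(1-w_*)\log\frac{1-w_*}{1-w}\Big\}.$$
We have $K(0)=K'(0)=0$. For $0\le p_1\le p$,
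$$K''=\frac1{\nu_1-p_1}+\frac1{\nu_2-p+p_1}\le\frac1{\sigma^2(1-p/\nu)}.$$
Part b) follows. ∎

### A.5 Proof of Lemma 4

For a unit vector $\theta$, put $y=t^{1/2}\theta$ and
$$\mu=\sum\theta_j^2\lambda_j,\qquad X=\sum\theta_j^2\lambda_j^2-\mu^2,\qquad\eta=\frac t{\sigma^2}\sum\theta_j^2\lambda_j(1-\lambda_j).$$
Let $a=t\mu/\nu_1$ and $b=t(1-\mu)/\nu_2$. Expectations below are over uniform $\theta$, so $E\mu=\bar\lambda$ and $\mathrm{var}(\mu)=s^2$.

On the sphere, $|\nabla\mu|^2=4X$ and the Laplacian of $\mu$ is $-2p(\mu-\bar\lambda)$. Therefore, for smooth $\phi$,
$$E\{\phi'(\mu)X\}=\frac p2E\{(\mu-\bar\lambda)\phi(\mu)\}.\tag{13}$$
In particular, $EX=ps^2/2$.

*Step 1: a pointwise bound.* Absorbing the exponential into the normal densities gives
$$J(y)=(1+a)^{-\nu_1/2}(1+b)^{-\nu_2/2}V(\tilde A,\tilde B),$$
where $\tilde A=(A^{-1}+yy^{\mathrm T})^{-1}$ and $\tilde B=(B^{-1}+yy^{\mathrm T})^{-1}$.

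Let $\Omega_z=z\Lambda+I_p-\Lambda$. From $z\nu_1\tilde A+\nu_2\tilde B=\tilde A(z\nu_1\tilde B^{-1}+\nu_2\tilde A^{-1})\tilde B$ we obtain
$$\det(z\nu_1\tilde A+\nu_2\tilde B)=\frac{\det\Omega_z\,\{1+(z\nu_1+\nu_2)y^{\mathrm T}A\Omega_z^{-1}By\}}{(1+a)(1+b)}.$$
The value and the logarithmic derivative at $z=1$ give the two quantities of Lemma 3 for the pair $(\tilde A,\tilde B)$:
$$\det\Omega=\frac{1+\eta}{(1+a)(1+b)},\qquad D=pd-\frac{t\sum\theta_j^2\lambda_j(1-\lambda_j)(\lambda_j-w)}{\sigma^2(1+\eta)}.$$
Now $\eta\le t/(4\sigma^2)\le t/\nu$, so $\eta/(1+\eta)\le x$. Also $|\lambda_j-w|\le|d|+(pq/2)^{1/2}s$. Thus $D^2/(1-p/\nu)\le\Delta$, and Lemma 3 b) together with (2) gives
$$\frac{f(t)}{f_N(t)}\ge e^{-\Delta/(4\sigma^2)}E\Big\{e^{\ell(\mu)}\Big(\frac{1+\eta}{M(\mu)}\Big)^{1/2}\Big\},\tag{14}$$
where
$$2\ell(\mu)=N\log(1+t/N)-\nu_1\log(1+a)-\nu_2\log(1+b),\qquad M(\mu)=\frac{(1+a)(1+b)}{1+t/N}.$$

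*Step 2: properties of $M$ and $\ell$.* Direct expansion gives
$$M=1+\eta+\frac{tX}{\sigma^2}+\zeta,\qquad\zeta=\frac{t(\mu-w)^2}{\sigma^2(1+t/N)}.\tag{15}$$
Since $\min\{a,b\}\le t/N$, we also have $M\le1+t/\nu=t/t_*$.

Apply the inequality $r-1-\log r\ge(r-1)^2/(2\max\{r,1\})$ to each of the two logarithms in $\ell$ that depend on $\mu$. Using $1/\{\nu_1(1+a)\}+1/\{\nu_2(1+b)\}=1/(\sigma^2M)$, we find for all $\mu,\mu'\in[0,1]$ that
$$\ell(\mu')-\ell(\mu)-\ell'(\mu)(\mu'-\mu)\ge\frac{t\,t_*(\mu'-\mu)^2}{4\sigma^2M(\mu)}.\tag{16}$$
Since $\ell(w)=\ell'(w)=0$ and $M(w)=1+t/N$, it follows that
$$\ell(\mu)\ge t_*\zeta/4\ge t_*^2(\mu-w)^2/(4\sigma^2).\tag{17}$$

*Step 3: part a).* By (15), $\log\{M/(1+\eta)\}\le t\{X+(\mu-w)^2\}/\sigma^2$. Apply Jensen's inequality to (14), and use (17) with $EX=ps^2/2$ and $E(\mu-w)^2=d^2+s^2$. This gives a).

*Step 4: part b).* Let $\xi=tX/(\sigma^2M)$. By (15), $M(1-\xi)\le(1+\eta)(1+\zeta)$ and $1-\xi\ge1/M\ge1-x$. The second inequality gives
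$$(1-\xi)^{1/2}=1-\frac{\xi}{1+(1-\xi)^{1/2}}\ge1-\frac{1+x}2\,\xi.$$
By (17), $e^\ell(1+\zeta)^{-1/2}\ge\psi$, where $\psi=\exp\{(1-2/t_*)\ell\}$. The expectation in (14) is therefore at least $E\psi-(1+x)E(\psi\xi)/2$.

Use (13) with $\phi(\mu)=\{\psi(\mu)-\psi(\bar\lambda)\}/(\mu-\bar\lambda)$. By (16) and $e^u\ge1+u$,
$$\phi'(\mu)=\frac{\psi(\bar\lambda)-\psi(\mu)-\psi'(\mu)(\bar\lambda-\mu)}{(\bar\lambda-\mu)^2}\ge\frac{(t_*-2)\,t\,\psi(\mu)}{4\sigma^2M(\mu)}.$$
Hence
$$\frac{1+x}2E(\psi\xi)\le\beta\{E\psi-\psi(\bar\lambda)\},\qquad\beta=\frac{p(1+x)}{t_*-2}.$$
The hypothesis of b) says that $0<\beta\le1$. By Jensen's inequality and (17), the expectation in (14) is at least
$$(1-\beta)E\psi+\beta\psi(\bar\lambda)\ge\exp\Big[\frac{t_*(t_*-2)}{4\sigma^2}\{d^2+(1-\beta)s^2\}\Big].$$
Since $(t_*-2)(1-\beta)=t_*-q-px$, this proves b). ∎
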